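\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Consensus with Unknown High-frequency Gain Signs and No Absolute Positions under Recurrently Connected or Uniformly Rooted Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The available consensus algorithms for agents with non-identical unknown control directions on switching digraphs rely on absolute states, and on connectivity that is uniform in time or reciprocal. This paper gives two families of nonlinear PI algorithms for single-integrator (SI) and double-integrator (DI) agents that use no absolute positions. The edge weights are bounded and measurable, with no dwell time. The first family achieves consensus whenever the edges whose weights exceed some positive level for an infinite total time form a strongly connected graph. Neither uniformity nor reciprocity is required. DI agents also use their own velocity. SI agents use one relative measurement and can be tuned so that the disagreement never exceeds $2+\epsilon$ times its initial value, where the constant $2$ is optimal. The second family assigns rationally independent frequencies to the agents, uses only relative measurements in both the SI and DI cases, and achieves consensus whenever the graph uniformly jointly contains a spanning tree. Finally, no deterministic SI algorithm with bounded gain covers both classes of topologies.
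\end{abstract}

\begin{IEEEkeywords}
Unknown control directions, consensus, nonlinear PI, relative measurements, switching topologies.
\end{IEEEkeywords}

\section{Introduction}

How much connectivity a group of agents needs in order to agree is a basic question of cooperative control \cite{olfati,renbeard}. For linear averaging with known gains, it suffices that the graph jointly contains a spanning tree over all time windows of a fixed length \cite{moreau,lin,shi}. Uniformity in time can be traded for reciprocity of the interactions \cite{hendrickx}. If both are dropped, averaging can fail even when the edges that keep reappearing form a strongly connected graph \cite{moreau}.

A further difficulty arises when an agent does not know in which direction its input acts. The standard tools for a single plant are the Nussbaum gain \cite{nussbaum}, a search through candidate controllers driven by an error integral \cite{martensson}, and nonlinear PI control \cite{ortega}.

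For networks with a fixed graph, identical unknown directions were treated in \cite{chen} and non-identical ones in \cite{peng,huang,psillakisPI,gwang}, the last of which needs only a spanning tree. Switching among balanced strongly connected graphs was allowed in \cite{psillakis}, and output regulation with a distributed observer over jointly connected graphs was studied in \cite{liuhuang}.

Our starting point is the work of Wang, Psillakis and Sun \cite{source}. They proved consensus of SI and DI agents that switch among finitely many digraphs with a \emph{jointly strongly connected basis}. This means that the strongly connected components without incoming edges, collected over all topologies, have a strongly connected union containing every node. A dwell time and a bound on the reactivation time of every topology are also required. Later papers reached uniformly joint spanning trees \cite{zheng,lewis} and reciprocal topologies \cite{guaranteed,lewis}, also for nonlinear agents. To the best of our knowledge, two restrictions remain in all results for non-identical unknown directions on switching digraphs. Connectivity is uniform or reciprocal, and each controller uses the absolute state of its own agent. The second restriction matters, since agents that know their absolute positions could agree with no network at all by regulating themselves to the origin. An agent with only relative sensing must find its direction from a signal that also changes with the motion of its neighbors and with the topology.

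We address both restrictions for the SI and DI models of \cite{source}, with bounded measurable weights, and make three contributions. First, Theorems \ref{thSI1} and \ref{thDI1} give the conclusions of the two theorems of \cite{source} when the recurrent edges (Definition \ref{defrec}) merely form a strongly connected graph. The basis condition, the dwell time, the reactivation bound and the absolute positions are all removed, although DI agents still use their own velocity. For SI agents we also obtain a transient bound that is independent of the gains and of the network. Second, Theorems \ref{thSI2} and \ref{thDI2} achieve consensus under uniformly joint spanning trees from relative measurements alone, provided that the agents use rationally independent frequencies. Third, Proposition \ref{proplimits} shows that, among deterministic laws, the transient constant is optimal and two restrictions of these theorems are unavoidable with bounded gains. Nonlinear uncertainties, which several of the cited works allow, are not considered.

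Section \ref{sec2} collects the assumptions and lemmas and states the problem. Section \ref{sec3} contains the algorithms and their analysis. Two examples follow in Section \ref{sec4}, and closing comments in Section \ref{sec5}.

\textbf{Notations:} $\mathcal L_1$ is the space of integrable signals on $[0,\infty)$, and $a^+=\max\{a,0\}$. For $y\in\mathbb R^N$, $\osc(y)=\max_iy_i-\min_iy_i$. This is a seminorm, and $\osc(y)\le\sum_i|y_i|$. Solutions of differential equations are locally absolutely continuous and satisfy the equations almost everywhere (a.e.).

\section{Problem formulation and preliminaries}\label{sec2}

\subsection{Preliminaries}

The node set is $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. The edge $(k,i)$, through which agent $i$ senses agent $k$, has weight $a_{ik}(t)\ge0$, and $a_{ii}=0$. \emph{Throughout the paper}, the weights are measurable and $\sum_ka_{ik}(t)\le\bar d$ for some unknown constant $\bar d$. The Laplacian is given by
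\[
(L(t)y)_i=\sum_{k=1}^Na_{ik}(t)(y_i-y_k),
\]
so that $|(L(t)y)_i|\le\bar d\osc(y)\le2\bar d\|y\|_\infty$. A graph has a spanning tree if some node, called a root, has a directed path to every other node.

\begin{definition}\label{defrec}
The edge $(k,i)$ is \emph{recurrent} if the set $\{t:a_{ik}(t)\ge c\}$ has infinite measure for some $c>0$. The recurrent edges form the graph $\mathcal G_\infty$ on $\mathcal V$.
\end{definition}

We work under either one of the following assumptions.

\begin{assumption}\label{asrec}
$\mathcal G_\infty$ is strongly connected.
\end{assumption}

\begin{assumption}\label{asroot}
There are unknown constants $\tau,\delta>0$ such that, for every $t\ge0$, the graph of all edges $(k,i)$ with $\int_t^{t+\tau}a_{ik}(s)ds\ge\delta$ has a spanning tree. Its root may depend on $t$.
\end{assumption}

\begin{remark}\label{remsource}
The timing conditions of \cite{source} require finitely many topologies, each of which stays active for at least $\tau_{\min}$ and returns within $\tau_{\max}$. Let $\mathcal G_\cup$ be their union, and let $\tau_0\ge\tau_{\max}$ also bound the first activation times. Each topology is then active for at least $\tau_{\min}$ in every window of length $\tau=\tau_0+2\tau_{\min}$. Hence $\mathcal G_\infty=\mathcal G_\cup$, and for small $\delta$ the graph in Assumption \ref{asroot} is also $\mathcal G_\cup$. A jointly strongly connected basis makes $\mathcal G_\cup$ strongly connected. Thus the hypothesis of \cite{source} implies \emph{both} of our assumptions.
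\end{remark}

We will use the following elementary fact. If $y$ is locally absolutely continuous and $\emptyset\ne\mathcal U\subseteq\mathcal V$, then $\min_{k\in\mathcal U}y_k$ is locally absolutely continuous and, for a.e. $t$,
\begin{equation}\label{mindiff}
\frac{d}{dt}\min_{k\in\mathcal U}y_k(t)=\dot y_i(t)\quad\text{for every minimizer } i\in\mathcal U .
\end{equation}
Indeed, the nonnegative function $y_i-\min_{k\in\mathcal U}y_k$ vanishes at $t$, so its derivative there is zero if it exists.

For $\omega>0$ put $\mu=\exp(2\pi/\omega)$ and $\ell=\sqrt{1+\omega^2}$. For $S>0$ define
\begin{align*}
F(S)&=S\sin(\omega\ln S),\\
\kappa(S)&=F'(S)=\sin(\omega\ln S)+\omega\cos(\omega\ln S),
\end{align*}
and let $F(S)=\kappa(S)=0$ for $S\le0$. Then $|\kappa|\le\ell$, and $F$ is Lipschitz with constant $\ell$. The first family of algorithms rests on two lemmas.

\begin{lemma}\label{lemsearch}
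Let $b\ne0$ and $S,D\ge0$. If $bF(s)\ge-D$ for all $s\in[0,S]$, then $|b|S\le\mu D$.
\end{lemma}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\begin{lemma}\label{lemlimit}
Let $y:[0,\infty)\to\mathbb R^N$ be continuous with finite limit $y^\infty$, and suppose that $(Ly)_i^+\in\mathcal L_1$ for all $i$. Then no recurrent edge enters the set $\mathcal M=\{i:y_i^\infty=\max_ky_k^\infty\}$ from its complement.
\end{lemma}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

In the next two lemmas, which serve the second family, $b_1,\dots,b_N$ are nonzero numbers and $\bar b=\max_i|b_i|$. The first is a robustness estimate of a known type (cf. \cite{shi}), which we prove in the form needed here.

\begin{lemma}\label{lemgain}
Under Assumption \ref{asroot} there is a constant $K$, depending only on $N,\bar d,\tau,\delta$ and the $b_i$, with the following property. If $\beta_i(\cdot)\in[|b_i|/2,|b_i|]$ are measurable, $f$ is integrable and $\dot y=-\diag(\beta)Ly+f$ on $[0,t]$, then
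\[
\int_0^t\osc(y)ds\le K\Big[\osc(y(0))+\int_0^t\osc(f)ds\Big].
\]
\end{lemma}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

Let $\omega_1,\dots,\omega_N>0$ be rationally independent, that is, linearly independent over $\mathbb Q$. Square roots of distinct primes qualify. So do, with probability one, numbers that the agents draw independently and uniformly from $[1,2]$. For $S\ge0$ define
\begin{equation}\label{gdef}
\psi(S)=\sqrt{1+\ln(1+S)},\quad g_i(S)=\cos(\omega_i\psi(S)).
\end{equation}

\begin{lemma}\label{lemwindow}
Let $h=\pi/(6\max_i\omega_i)$. There are arbitrarily large $p\ge1$ for which $A=\psi^{-1}(p)$ and $B=\psi^{-1}(p+h)$ satisfy
\begin{gather}
-b_ig_i(S)\ge|b_i|/2\quad\text{for all }S\in[A,B],\ i\in\mathcal V,\label{goodsign}\\
1+B\ge\exp(2hp)(1+A).\label{longwindow}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix \ref{appD}.
\end{proof}

\subsection{Problem formulation}

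The network consists of SI agents
\begin{equation}\label{SI}
\dot x_i=b_iu_i,\quad i\in\mathcal V,
\end{equation}
or of DI agents
\begin{equation}\label{DI}
\dot x_i=v_i,\quad\dot v_i=b_iu_i,\quad i\in\mathcal V,
\end{equation}
with scalar positions $x_i$, velocities $v_i$ and inputs $u_i$.

\begin{assumption}\label{asgain}
Each $b_i$ is a nonzero constant. No information on its sign or size is available.
\end{assumption}

The relative measurements of agent $i$ are
\[
e_i(t)=(L(t)x(t))_i,\qquad\zeta_i(t)=(L(t)v(t))_i,
\]
the second for DI agents only. The agents do not know the weights or the individual terms of these sums, and they exchange no controller states. Consensus means $\osc(x(t))\to0$ for \eqref{SI}, and $\osc(x(t))+\osc(v(t))\to0$ for \eqref{DI}.

In statements of necessity, a \emph{law} is any deterministic rule, possibly different for each agent, that determines $u_i(t)$ from $t$ and the measurements of agent $i$ up to time $t$, and that gives unique global closed-loop solutions.

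\section{Main results}\label{sec3}

\subsection{Consensus algorithm design for SI agents}

In the first algorithm an agent acts only when $e_i>0$. The lowest agent then never moves, whatever the signs are. Its position is a barrier that stops the search of every other agent.

\begin{theorem}\label{thSI1}
Let the agents \eqref{SI} satisfy Assumption \ref{asgain} and apply
\begin{equation}\label{lawSI1}
u_i=\kappa(S_i)e_i^+,\qquad S_i(t)=\sigma+\int_0^te_i^+(s)ds,
\end{equation}
with $\omega>0$ and $\sigma\ge0$. Put $m=\min_kx_k(0)$, $\mathcal V_0=\{i:x_i(0)=m\}$ and $D_i=x_i(0)-m+|b_i|\sigma$.

(i) With no connectivity assumption, there is a unique solution on $[0,\infty)$. All $x_i,S_i,u_i$ are bounded, every $x_i$ converges, and
\begin{equation}\label{transient}
0\le x_i(t)-m\le(1+\mu)D_i,\quad\int_0^\infty|\dot x_i|dt\le\ell\mu D_i .
\end{equation}

(ii) If every node outside $\mathcal V_0$ is reachable from $\mathcal V_0$ in $\mathcal G_\infty$, then $x_i(t)\to m$ for all $i$. In particular, Assumption \ref{asrec} gives consensus from every initial state.

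(iii) If the nonzero weights are bounded below by a positive constant, then the reachability condition in (ii) is also necessary for consensus under \eqref{lawSI1}.
\end{theorem}

\begin{proof}
(i) For a locally absolutely continuous $S\ge0$ we have $\frac{d}{dt}F(S)=\kappa(S)\dot S$ a.e. Where $S>0$ this is the chain rule. At a time $t>0$ where $S=0$ and $\dot S$ exists, we have $\dot S=0$, and both sides vanish because $F$ is Lipschitz. The closed loop is therefore equivalent to
\begin{equation}\label{firstint}
x_i=x_i(0)+b_i[F(S_i)-F(\sigma)],\quad\dot S_i=(L(t)x)_i^+
\end{equation}
with $S_i(0)=\sigma$. After substituting for $x$, this is an equation for $(S_1,\dots,S_N)$ that is measurable in $t$ and globally Lipschitz in the state. It has a unique global solution.

If $i$ minimizes $x_i(t)$, then $e_i(t)\le0$ and $u_i(t)=0$. By \eqref{mindiff},
\begin{equation}\label{minconst}
\min_kx_k(t)=m\quad\text{for all }t\ge0 .
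\end{equation}
On $[0,t]$ the function $S_i$ takes every value $s\in[\sigma,S_i(t)]$. For such $s$, \eqref{firstint} and \eqref{minconst} give
\[
b_iF(s)\ge m-x_i(0)+b_iF(\sigma)\ge-D_i .
\]
For $s\in[0,\sigma]$ we also have $b_iF(s)\ge-|b_i|\sigma\ge-D_i$. Lemma \ref{lemsearch} yields
\[
|b_i|S_i(t)\le\mu D_i\quad\text{for all }t\ge0 .
\]
Since $x_i-m\le D_i+|b_i|S_i$ and $|\dot x_i|\le\ell|b_i|\dot S_i$, this proves \eqref{transient}. Hence $x_i$ converges, $e_i^+\in\mathcal L_1$, and $|u_i|\le\ell\bar d\osc(x)$ is bounded.

(ii) Apply Lemma \ref{lemlimit} with $y=x$. Agents in $\mathcal V_0$ do not move. Indeed, $e_i^+\le\bar d(x_i-m)$ by \eqref{minconst}, so $|\dot x_i|\le\ell\bar b\bar d(x_i-m)$, and Gronwall's inequality applies. If the largest limit exceeded $m$, then $\mathcal M$ would be disjoint from $\mathcal V_0$. A path from $\mathcal V_0$ to $\mathcal M$ would contain a recurrent edge entering $\mathcal M$, which is impossible. Thus all limits equal $m$.

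(iii) Suppose that the set $\mathcal U$ of nodes outside $\mathcal V_0$ that are not reachable from $\mathcal V_0$ is nonempty. No recurrent edge enters $\mathcal U$. By the lower bound on the nonzero weights, each edge entering $\mathcal U$ is present for a finite total time. Hence $\alpha=\sum_{i\in\mathcal U,k\notin\mathcal U}a_{ik}\in\mathcal L_1$. Let $\chi=\min_{i\in\mathcal U}x_i-m$, so that $\chi(0)>0$. A minimizer $i\in\mathcal U$ has $e_i^+\le\alpha\chi$, and \eqref{mindiff} gives $\dot\chi\ge-\ell\bar b\alpha\chi$. Therefore
\[
\osc(x(t))\ge\chi(t)\ge\chi(0)\exp\Big(-\ell\bar b\int_0^\infty\alpha\,ds\Big)>0
\]
for all $t$.
\end{proof}

\begin{remark}
For $\sigma>0$ the closed loop is locally Lipschitz. For $\sigma=0$ the gain $\kappa$ is bounded but oscillates infinitely often near $S_i=0$. In return, \eqref{transient} gives
\begin{equation}\label{overshoot}
\osc(x(t))\le(1+\mu)\osc(x(0))
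\end{equation}
for all $N$, all gains and all topologies, and $1+\mu\to2$ as $\omega\to\infty$. The function $F$ is a smooth form of the geometric zigzag of linear search \cite{beck}. One-sided interactions with known directions were studied in \cite{manfredi}. Their use as a barrier for the unknown-direction search appears to be new.
\end{remark}

\begin{remark}
The same algorithm handles cut-balanced graphs with fading weights, by the ordering argument of \cite{hendrickx}. Suppose that, at all times, the weight leaving any set of nodes is at most $K_c\ge1$ times the weight entering it. At a fixed time, number the agents so that $x_1\ge\dots\ge x_N$. Put $\theta=1/(2K_c)$, $I_j=\sum_{i\le j<k}a_{ik}$ and $O_j=\sum_{i\le j<k}a_{ki}$. Then
\begin{align*}
\sum_ie_i^+\ge\sum_i\theta^ie_i&\ge\sum_{j<N}\theta^j(I_j-\theta O_j)(x_j-x_{j+1})\\
&\ge\frac{\theta^N}{2(1+K_c)}\sum_{i,k}a_{ik}|x_i-x_k| .
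\end{align*}
The left side is integrable by Theorem \ref{thSI1}(i). Hence $x_i$ and $x_k$ have the same limit whenever $a_{ik}\notin\mathcal L_1$.
\end{remark}

A one-sided algorithm cannot follow a leader that lies above the other agents. Under Assumption \ref{asroot} we therefore use both signs of $e_i$. Gains with different frequencies have been used to align the signs of several agents on a fixed graph \cite{huang}, and a search driven by an error integral goes back to \cite{martensson}. The obstacle here is that the integrals of different agents advance at unrelated speeds, so the signs need never be correct at the same time. We overcome it by treating the agents that lag behind as an integrable disturbance.

\begin{theorem}\label{thSI2}
Let the agents \eqref{SI} satisfy Assumptions \ref{asroot} and \ref{asgain} and apply
\begin{equation}\label{lawSI2}
u_i=g_i(S_i)e_i,\qquad S_i(t)=\int_0^t|e_i(s)|ds,
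\end{equation}
with $g_i$ as in \eqref{gdef} and rationally independent $\omega_i$. Then, from every initial state, all $x_i$ converge to a common finite limit. All $x_i,S_i,u_i$ are bounded, and $u_i,\osc(x)\in\mathcal L_1$.
\end{theorem}

\begin{proof}
The closed loop is locally Lipschitz in $(x,S)$ and has linear growth, so it has a unique global solution. Take $p,A,B$ from Lemma \ref{lemwindow} and let $T=\sup\{t:\max_iS_i(t)\le B\}$. For $t<T$ define
\begin{equation}\label{betadef}
\beta_i(t)=\begin{cases}|b_i|,&S_i(t)<A,\\-b_ig_i(S_i(t)),&A\le S_i(t)\le B.\end{cases}
\end{equation}
By \eqref{goodsign}, $\beta_i\in[|b_i|/2,|b_i|]$. We have
\[
\dot x=-\diag(\beta)Lx+f,\qquad f_i=[b_ig_i(S_i)+\beta_i]e_i .
\]
Here $f_i=0$ when $S_i\ge A$, and $|f_i|\le2\bar b\dot S_i$ when $S_i<A$. Since $S_i$ is nondecreasing, $\int_0^t|f_i|ds\le2\bar bA$. Lemma \ref{lemgain} now gives, for $t<T$,
\begin{equation}\label{SI2bound}
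S_i(t)\le\bar d\int_0^t\osc(x)ds\le\bar dK[\osc(x(0))+2N\bar bA].
\end{equation}
The constant $K$ does not depend on $p$. By \eqref{longwindow}, we may take $p$ so large that the right side is strictly less than $B$. Continuity of the $S_i$ then forces $T=\infty$.

Thus every $S_i$ is bounded, and $u_i\in\mathcal L_1$ because $|u_i|\le\dot S_i$. Each $x_i$ therefore converges. The limits coincide, since $\osc(x)\in\mathcal L_1$ by \eqref{SI2bound}. Finally, $|u_i|\le\bar d\osc(x)$ is bounded.
\end{proof}

For finitely many topologies the two theorems give exact conditions.

\begin{corollary}\label{corSI}
Let the agents \eqref{SI} satisfy Assumption \ref{asgain} and switch among finitely many topologies with union $\mathcal G_\cup$.

(a) If each topology is active for an infinite total time, then \eqref{lawSI1} achieves consensus from all initial states if and only if $\mathcal G_\cup$ is strongly connected.

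(b) Under the timing conditions of Remark \ref{remsource}, some law using only $e_i$ achieves consensus from all initial states if and only if $\mathcal G_\cup$ has a spanning tree.
\end{corollary}

\begin{proof}
In (a), $\mathcal G_\infty=\mathcal G_\cup$, so sufficiency is Theorem \ref{thSI1}(ii). For necessity, place the unique initial minimum at a node that does not reach all others and use Theorem \ref{thSI1}(iii). In (b), sufficiency follows from Remark \ref{remsource} and Theorem \ref{thSI2}. A graph without a spanning tree has two disjoint nonempty sets of nodes with no incoming edges. Adding a constant to the initial positions in one set shifts its trajectories by that constant and leaves those of the other set unchanged. Consensus cannot hold for both initial states.
\end{proof}

\subsection{Consensus algorithm design for DI agents}

Fix $\rho>0$ and put $r_i=\zeta_i+\rho e_i$. Under Assumption \ref{asrec}, each agent generates a one-sided reference velocity $w_i$ by
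\begin{equation}\label{filter}
\dot w_i=-\rho w_i-r_i^+,\qquad w_i(0)=0,
\end{equation}
and forms
\[
z_i=v_i-w_i,\qquad V_i=\sqrt{z_i^2+\exp(-2\rho t)} .
\]
Tracking a local reference with an integrable error is an idea used in \cite{gwang}, and the gain $R\cos R$ below is that of \cite{psillakis,source}.

\begin{theorem}\label{thDI1}
Let the agents \eqref{DI} satisfy Assumption \ref{asgain} and apply
\begin{align}
u_i&=R_i\cos(R_i)\,(\rho v_i+r_i^+),\label{lawDI1}\\
R_i(t)&=V_i(t)+\rho\int_0^tV_i(s)ds.\label{Rdef}
\end{align}
With no connectivity assumption, all $x_i,v_i,w_i,R_i,u_i$ are bounded, every $x_i$ converges and $v_i\to0$. Under Assumption \ref{asrec}, consensus is achieved from every initial state.
\end{theorem}

\begin{proof}
With state $(x_i,v_i,w_i,\int_0^tV_i\,ds)_{i\in\mathcal V}$, the closed loop is measurable in $t$ and locally Lipschitz in the state. Let $[0,t_f)$ be the maximal interval of existence of its unique solution. From \eqref{filter} and \eqref{lawDI1},
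\begin{equation}\label{zdot}
\dot z_i=-\rho z_i+[1+b_iR_i\cos R_i](\rho v_i+r_i^+).
\end{equation}
Since $V_i\dot V_i=z_i\dot z_i-\rho\exp(-2\rho t)$, it follows that
\[
\dot R_i=\dot V_i+\rho V_i=[1+b_iR_i\cos R_i]M_i(t),
\]
where $M_i=z_i(\rho v_i+r_i^+)/V_i$ is locally bounded on $[0,t_f)$. The function $1+b_iR\cos R$ has a zero $R_i^*>R_i(0)$. This zero is an equilibrium of the last scalar equation, so uniqueness gives $R_i<R_i^*$. By \eqref{Rdef},
\begin{equation}\label{zL1}
|z_i(t)|+\rho\int_0^t|z_i|ds\le R_i^*,\qquad t<t_f .
\end{equation}

Put $y=w+\rho x$. Then
\begin{equation}\label{ydot}
\dot y_i=\rho z_i-r_i^+,\qquad r=Ly+Lz .
\end{equation}
If $i$ minimizes $y_i$, then $(Ly)_i\le0$ and so $r_i^+\le2\bar d\|z\|_\infty$. By \eqref{mindiff},
\[
\frac{d}{dt}\min_ky_k\ge-(\rho+2\bar d)\|z\|_\infty .
\]
Together with \eqref{zL1}, this bounds all $y_i$ from below on $[0,t_f)$. Therefore
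\[
\int_0^tr_i^+ds=y_i(0)-y_i(t)+\rho\int_0^tz_i\,ds
\]
is bounded on $[0,t_f)$. By \eqref{ydot} and \eqref{filter}, $y$ and $w$ are bounded. So are $x=(y-w)/\rho$ and $v=w+z$. Hence $t_f=\infty$, all $u_i$ are bounded, and $z_i,r_i^+\in\mathcal L_1$.

By \eqref{zdot}, $\dot z_i$ is bounded, and Barbalat's lemma gives $z_i\to0$. The stable filter \eqref{filter} has an integrable input, so $w_i\to0$. Thus $v_i\to0$. Since $\dot y_i\in\mathcal L_1$, the vectors $y$, $x$ and $y+z$ converge. Finally, apply Lemma \ref{lemlimit} to $y+z=v+\rho x$, for which $L(y+z)=r$. Under Assumption \ref{asrec} it gives $\mathcal M=\mathcal V$, so the positions have a common limit.
\end{proof}

Under Assumption \ref{asroot} the agent's own velocity is not needed either. The integral that searches for the sign also lowers the position gain until it suits the unknown network.

\begin{theorem}\label{thDI2}
Let the agents \eqref{DI} satisfy Assumptions \ref{asroot} and \ref{asgain} and apply
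\begin{equation}\label{lawDI2}
u_i=g_i(S_i)\Big[\zeta_i+\frac{e_i}{\psi(S_i)}\Big],\quad S_i=\int_0^t(|\zeta_i|+|e_i|)ds,
\end{equation}
with $g_i,\psi$ as in \eqref{gdef} and rationally independent $\omega_i$. Then consensus is achieved from every initial state, and the $v_i$ converge to a common finite limit. All $x_i-x_k$, $v_i$, $S_i$ and $u_i$ are bounded, and $u_i,\osc(x),\osc(v)\in\mathcal L_1$.
\end{theorem}

\begin{proof}
The closed loop is locally Lipschitz and has linear growth, so it has a unique global solution. Since $\psi\ge1$, we have $|u_i|\le\dot S_i$. Take $p,A,B$ from Lemma \ref{lemwindow}, let $T=\sup\{t:\max_iS_i(t)\le B\}$, and define $\beta_i$ by \eqref{betadef}. On $[0,T)$ the vector $q=v+x/p$ satisfies
\begin{equation}\label{qdot}
\dot q=-\diag(\beta)Lq+v/p+f,
\end{equation}
where $f_i=b_iu_i+\beta_i(\zeta_i+e_i/p)$. When $S_i<A$ we have $|f_i|\le2\bar b\dot S_i$. When $A\le S_i\le B$ we have $\psi(S_i)\in[p,p+h]$, and so
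\[
|f_i|=\beta_i\Big(\frac1p-\frac1{\psi(S_i)}\Big)|e_i|\le\frac{\bar b\bar dh}{p^2}\osc(x).
\]

Fix $t<T$. Let $X$, $Y$ and $Q$ be the integrals over $[0,t]$ of $\osc(x)$, $\osc(v)$ and $\osc(q)$, and put $c_0=\osc(x(0))+\osc(v(0))$. Variation of constants in $\dot x=-x/p+q$, followed by $v=q-x/p$, gives
\begin{equation}\label{XY}
X\le p(c_0+Q),\qquad Y\le Q+X/p\le2(c_0+Q).
\end{equation}
Apply Lemma \ref{lemgain} to \eqref{qdot}. With $c_1=K(2+N\bar b\bar dh)$,
\begin{align*}
Q&\le K\Big[c_0+2N\bar bA+\frac Yp+\frac{N\bar b\bar dh}{p^2}X\Big]\\
&\le K(c_0+2N\bar bA)+\frac{c_1}{p}(c_0+Q).
\end{align*}
For $p\ge2c_1$ we conclude that
\[
c_0+Q\le2c_0+2K(c_0+2N\bar bA)\le c_2(1+A),
\]
where $c_2$ depends on neither $p$ nor $t$. By \eqref{XY},
\[
S_i(t)\le\bar d(X+Y)\le\bar dc_2(p+2)(1+A).
\]
By \eqref{longwindow}, the right side is strictly less than $B$ when $p$ is large enough. For such $p$ we have $T=\infty$.

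It follows that the $S_i$ are bounded and $u_i,\osc(x),\osc(v)\in\mathcal L_1$. Each $v_i$ converges because $u_i\in\mathcal L_1$. Each $x_i-x_k$ converges because $\osc(v)\in\mathcal L_1$. The integrable functions $\osc(x)$ and $\osc(v)$ thus have limits, which must be zero. The inputs are bounded since $|u_i|\le\bar d[\osc(x)+\osc(v)]$.
\end{proof}

\begin{remark}
Unlike Theorem \ref{thDI1}, Theorem \ref{thDI2} does not bound the positions themselves. No law using only $e_i$ and $\zeta_i$ can, because a common change of the initial velocities is invisible to it.
\end{remark}

\begin{corollary}
Let the agents \eqref{DI} satisfy Assumption \ref{asgain} and the timing conditions of Remark \ref{remsource}. Some law using only $e_i$ and $\zeta_i$ achieves consensus from all initial states if and only if $\mathcal G_\cup$ has a spanning tree.
\end{corollary}
\begin{proof}
Repeat the proof of Corollary \ref{corSI}(b) with Theorem \ref{thDI2} in place of Theorem \ref{thSI2}.
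\end{proof}

\subsection{Limits of consensus algorithm design}

It is natural to ask whether the constant in \eqref{overshoot} can be pushed below $2$, whether one algorithm can serve both assumptions, and whether Theorem \ref{thDI1} needs $v_i$. Note that \eqref{lawSI1} and \eqref{lawSI2} satisfy the gain bound in (b) below, and \eqref{lawDI2} satisfies the one in (c). The proof of (b) adapts the three-agent example of Moreau \cite{moreau}.

\begin{proposition}\label{proplimits}
(a) Suppose that a law using only $e_i$ achieves consensus of two SI agents for all initial states, gains and weights allowed by Assumptions \ref{asrec} and \ref{asgain}. Then for every $\epsilon\in(0,1)$ there are such data with $\osc(x(0))=1$ and $\sup_t\osc(x(t))\ge2-\epsilon$.

(b) For three SI agents with $b_i=1$, no law that uses $x_i,e_i$ and satisfies $|u_i|\le\gamma|e_i|$ for a constant $\gamma$ always achieves consensus both under Assumption \ref{asrec} and under Assumption \ref{asroot}.

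(c) For two DI agents with $b_i=1$, no law that satisfies $|u_i|\le\gamma(|e_i|+|\zeta_i|)$ for a constant $\gamma$ always achieves consensus under Assumption \ref{asrec}.
\end{proposition}

\begin{proof}
(a) Feed the controllers with $e_1\equiv1$ and $e_2\equiv-1$, and let $\chi(t)=\int_0^t(u_1-u_2)ds$. Take $x_1(0)-x_2(0)=1$ and $b_1=b_2=b\in\{-1,1\}$. As long as $|\chi|\le1-\epsilon$, the weights
\[
a_{12}=a_{21}=1/(1+b\chi)\in[1/2,1/\epsilon]
\]
reproduce these measurements in closed loop, with $x_1-x_2=1+b\chi$. If $|\chi|<1-\epsilon$ for all time, then Assumption \ref{asrec} holds and consensus fails. Hence there is a first time $t^*$ with $|\chi(t^*)|=1-\epsilon$. Choose $b=\sgn\chi(t^*)$ and use unit weights after $t^*$. Then $\osc(x(t^*))=2-\epsilon$.

(b) All edges below have unit weight. Suppose that the law succeeds under Assumption \ref{asroot}. If, after any finite history, only the edge $(1,2)$ is kept forever, then $x_2-x_1\to0$. Indeed, adding the edge $(1,3)$ does not affect agents 1 and 2, and it makes Assumption \ref{asroot} hold with a window longer than the history. The same is true with agents 1 and 3 interchanged.

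Start from $x(0)=[0,1/2,1]^T$ and put $\epsilon_n=2^{-n-2}\exp(-\gamma)$. In round $n=1,2,\dots$, keep only $(1,2)$ for at least one time unit and until $|x_2-x_1|\le\epsilon_n$. Then keep only $(2,1)$ for one time unit. Complete the round by repeating both steps with agent 3 in place of agent 1. An agent with no incoming edge is at rest. By Gronwall's inequality, each of agents 1 and 3 therefore moves by at most $\epsilon_n\exp(\gamma)$ in round $n$, and by at most $1/4$ in total. Thus $x_3-x_1\ge1/2$ forever, although Assumption \ref{asrec} holds.

(c) Use weights in $\{0,1\}$ and start with $\xi=(x_1-x_2,v_1-v_2)\ne0$. Since $\|\dot\xi\|\le C\|\xi\|$ for a constant $C$, the vector $\xi$ never vanishes. Keep both edges for at least one time unit, up to a time at which $v_1\ne v_2$. If there is no such time, keep them forever. Then $x_1-x_2$ is eventually a nonzero constant. Otherwise remove both edges, which makes the inputs zero, wait until $|x_1-x_2|\ge1$, and repeat. In either case Assumption \ref{asrec} holds and consensus fails.
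\end{proof}

\section{Illustrative examples}\label{sec4}

The two examples below are deduced from the theorems and involve no numerical simulation. We take the four agents of \cite{source}, with $x(0)=[-1,1.2,-3,1.5]^T$ and gains $1,-4,-3,6$. All edges have unit weight.

\emph{Case 1.} The edges $(1,2),(2,3),(3,4),(4,1)$ are activated cyclically, one at a time. The $j$-th activation lasts $1/j$ time units and is followed by $2^j$ time units in which only $(1,2)$ is present. There is no dwell time, reactivation bound, jointly strongly connected basis or cut balance, and Assumption \ref{asroot} fails. However, all four edges are recurrent, so Assumption \ref{asrec} holds. With $\sigma=0$ and $\omega=2\pi/\ln2$ we have $\mu=2$, and Theorem \ref{thSI1} gives $x_i(t)\in[-3,10.5]$ and $x_i(t)\to-3$. DI agents come to rest at a common position by Theorem \ref{thDI1}.

\emph{Case 2.} The edges $(1,2),(2,3),(3,4)$ are activated cyclically for one time unit each. Assumption \ref{asroot} holds and Assumption \ref{asrec} fails. Agent 1 measures nothing, so $u_1=0$ under \eqref{lawSI2} and \eqref{lawDI2}. With frequencies $\sqrt2,\sqrt3,\sqrt5,\sqrt7$, Theorem \ref{thSI2} gives $x_i(t)\to-1$ for SI agents. For DI agents, Theorem \ref{thDI2} gives $v_i(t)\to v_1(0)$ and $x_i(t)-v_1(0)t\to-1$.

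\section{Conclusion}\label{sec5}

With bounded measurable weights, SI and DI agents with non-identical unknown control directions can agree without absolute positions. A strongly connected recurrent graph suffices, provided that DI agents measure their own velocity. Under uniformly joint spanning trees, relative measurements and rationally independent frequencies suffice. No deterministic SI law with bounded gain covers both classes. The analysis assumes exact measurements, and the bounds in the proofs of Theorems \ref{thSI2} and \ref{thDI2} can be very large. Whether a network-independent bound like \eqref{overshoot} is attainable from relative measurements under Assumption \ref{asroot} is left open.

\appendices

\section{Proof of Lemma \ref{lemsearch}}\label{appA}
\begin{proof}
Let $S>0$. As $s$ runs over $[S/\mu,S]$, the phase $\omega\ln s$ covers an interval of length $2\pi$. Some such $s$ therefore has $\sin(\omega\ln s)=-\sgn b$. For this $s$, we have $|b|S/\mu\le|b|s=-bF(s)\le D$.
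\end{proof}

\section{Proof of Lemma \ref{lemlimit}}\label{appB}
\begin{proof}
Suppose that $(k,i)$ is recurrent with $i\in\mathcal M$ and $k\notin\mathcal M$. Put $\Delta=y_i^\infty-y_k^\infty>0$. Every term of $(L(t)y^\infty)_i$ is nonnegative, so
\[
(L(t)y(t))_i\ge a_{ik}(t)\Delta-2\bar d\|y(t)-y^\infty\|_\infty .
\]
With $c$ as in Definition \ref{defrec}, the right side is at least $c\Delta/2$ on a set of infinite measure. This contradicts $(Ly)_i^+\in\mathcal L_1$.
\end{proof}

\section{Proof of Lemma \ref{lemgain}}\label{appC}
\begin{proof}
Extend $\beta_i$ to $[0,\infty)$ by the value $|b_i|$, and let $\Phi$ be the transition matrix of $-\diag(\beta)L$. The matrix $H=\bar b\bar dI-\diag(\beta)L$ has nonnegative entries. Its Peano--Baker series gives, entrywise and for $t\ge s$,
\[
\Phi(t,s)\ge\exp(-\bar b\bar d(t-s))\Big[I+\int_s^tH(t')dt'\Big].
\]
The rows of $L$ sum to zero, so $\Phi(t,s)$ is row stochastic and does not increase $\osc$. Put
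\[
\epsilon=\exp(-\bar b\bar d\tau)\min\{1,\delta\min_i|b_i|/2\}.
\]
The diagonal entries of $\Phi(s+\tau,s)$ are at least $\epsilon$. So is the entry $(i,k)$ for each edge $(k,i)$ of the graph that Assumption \ref{asroot} assigns to $[s,s+\tau]$.

Consider $N^2$ consecutive windows of length $\tau$ starting at $s$. Some node $\nu$ is a root in at least $N$ of them. Define
\[
\mathcal W_j=\{i:\Phi_{i\nu}(s+j\tau,s)\ge\epsilon^j\}.
\]
Then $\mathcal W_0=\{\nu\}$, and the diagonal bound gives $\mathcal W_j\subseteq\mathcal W_{j+1}$. If $\nu$ is a root in window $j+1$ and $\mathcal W_j\ne\mathcal V$, then an edge of that window leaves $\mathcal W_j$, and its endpoint belongs to $\mathcal W_{j+1}$. Hence $\mathcal W_{N^2}=\mathcal V$.

Thus $\Phi(s+N^2\tau,s)$ is a stochastic matrix with a column bounded below by $\epsilon^{N^2}$. It contracts $\osc$ by the factor $1-\epsilon^{N^2}$. Summing a geometric series gives, for all $s\ge0$ and $\xi\in\mathbb R^N$,
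\[
\int_s^\infty\osc(\Phi(t,s)\xi)dt\le K\osc(\xi),\qquad K=N^2\tau\epsilon^{-N^2}.
\]
The lemma follows from $y(t)=\Phi(t,0)y(0)+\int_0^t\Phi(t,s)f(s)ds$, the triangle inequality for $\osc$, and Tonelli's theorem.
\end{proof}

\section{Proof of Lemma \ref{lemwindow}}\label{appD}
\begin{proof}
Kronecker's theorem \cite[Ch.~XXIII]{hardy} states that, for rationally independent $\omega_i$ and any $p_0$, the points $(\omega_1p,\dots,\omega_Np)$ with $p\ge p_0$ are dense modulo $2\pi$. Put $\phi_i=\pi$ if $b_i>0$ and $\phi_i=0$ if $b_i<0$. There are then arbitrarily large $p$ such that every $\omega_ip$ is within $\pi/6$ of $\phi_i$ modulo $2\pi$. For $S\in[A,B]$, the phase $\omega_i\psi(S)$ is within $\pi/3$ of $\phi_i$, which proves \eqref{goodsign}. Finally,
\[
\ln\frac{1+B}{1+A}=(p+h)^2-p^2\ge2hp,
\]
which is \eqref{longwindow}.
\end{proof}

\end{document}
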